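# A second-order barrier for linear minimax control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving a minimax control problem to accuracy $\varepsilon$. The dynamics are linear and time-invariant, the controls lie in a box, the cost is convex and polyhedral, and the data are normalized. A staggered time discretization has order two and gives the value in an expected number $\tilde O(\varepsilon^{-1/2})$ of arithmetic operations, times a polynomial in the problem size. We prove that no algorithm polynomial in the size has a smaller exponent, unless satisfiability of polynomial-size Boolean circuits can be decided, in the same machine model, exponentially faster than by exhaustive search. Without any complexity hypothesis, we prove that $\varepsilon$-optimal piecewise polynomial controls need $\Theta(\varepsilon^{-1/2})$ coefficients per component in the worst case over all dimensions, even with free knots and degrees.

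*Keywords:* Minimax control problems, Time discretization, Order barrier, Computational complexity

## 1. Introduction

In a minimax control problem, the quantity to be minimized is the largest value that a function of the state takes along the trajectory. Such criteria appear when a peak load or a peak deviation has to be kept small ([1], [2], [3]). Dynamic programming applies ([4], [5]), but its grids grow exponentially with the dimension. For linear dynamics and convex costs, Gianatti, Aragone, Lotito and Parente [6] avoid this growth by discretizing time alone, with no assumption on the set of times where the maximum is attained. Their error bound for the step $h$ is $O(\sqrt h)$, and their example shows order one. This raises the question of how fast any method with these two features can be.

For linear systems without state constraints, Veliov [7] obtained order two, and higher orders are reached by working with moments of the control ([8], [9]). A maximum over time amounts to a state constraint, and in that setting first-order estimates are available [10]. One could hope that adaptive grids, high-degree polynomials or optimized switching times would again give an arbitrarily high order.

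We show that order two is the limit. The results concern time-invariant linear systems with normalized data, box constraints on the control and a polyhedral convex cost.

* A staggered scheme has error at most $36h^2$ in every dimension (Theorem 3.1). Combined with the solver of Dong, Lee and Ye [11], it uses $\tilde O(\varepsilon^{-1/2})$ expected arithmetic operations, times a polynomial in the size (Theorem 4.1).
* Already with $O(\log(1/\varepsilon))$ states, every $\varepsilon$-optimal control may have to change sign $\Omega(\varepsilon^{-1/2})$ times (Theorem 5.1). Hence any error bound of order above two for piecewise polynomial controls has a constant exponential in the dimension.
* Our main result concerns arbitrary algorithms that return only the value. If one of them runs in time $\varepsilon^{-\gamma}$ times a polynomial in the size, then satisfiability of polynomial-size circuits with $n$ inputs can be decided in time $2^{2\gamma n+o(n)}$ (Theorems 5.2 and 5.3). So $\gamma=1/2$ is optimal unless exhaustive search can be beaten exponentially.

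The closest hardness results we know are qualitative. Disser and Skutella [12] prove NP-hardness for a continuous-time flow problem. Sugishita and Carvalho [13] prove it for bilevel linear programs, by reading truth assignments from the digits of a single parameter, as we also do. These results do not determine a sharp exponent of the accuracy. For problems on strings, Abboud et al. [14] derive sharp exponents from satisfiability of formulas and branching programs, which are more restricted than general circuits.

The main idea is to let time enumerate the $2^n$ inputs of a circuit, so that the maximum over time detects a satisfying one. To obtain the sharp exponent, this input must raise the value by $4^{-n-o(n)}$. The usual linear encoding of gates is unsuitable, because it can double the error at each level. We combine two tools instead.

The first is the sawtooth approximation of the parabola [15] and its linear relaxation ([16], [17]), for which we prove a stability estimate. The second is the linear program of a small-space interactive proof. The idea of such proofs is due to Fortnow and Lund [18] (see also [19]), and their link with linear programming to Condon [20]. We prove directly the version that we need.

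## 2. Continuous-Time Problem

### 2.1. Main Assumptions

Vectors carry the maximum norm $|\cdot|$, and matrices the induced norm $\|\cdot\|$. Let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U\subset\mathbb R^m$, and let $y_u$ solve

$$\dot y(t)=Ay(t)+Bu(t)+C,\quad t\in[0,T],\qquad y(0)=x\in\mathbb R^r. \tag{2.1}$$

The cost and the value are

$$J(u):=\max_{t\in[0,T]}f(y_u(t)),\qquad V:=\inf_{u\in\mathcal U}J(u). \tag{2.2}$$

A control is *$\varepsilon$-optimal* if $J(u)\le V+\varepsilon$. Two assumptions are in force throughout.

**(H1)** $A$, $B$, $C$ are constant, and $T,\|A\|,\|B\|,|C|,|x|\le1$. The set $U\subset[-1,1]^m$ is nonempty, compact and convex.

**(H2)** $f$ is convex and 1-Lipschitz.

The problem is called *explicit* if it also satisfies the following one.

**(H3)** All data are rational, $U=[-1,1]^m$, and $f(y)=\max_{1\le i\le p}(Dy+d)_i$ with $\|D\|,|d|\le1$.

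**Remark 2.1.** By Gronwall's lemma, $|y_u(t)|+2\le3e^t$. Hence

$$|y_u|<7,\qquad|\dot y_u|<9. \tag{2.3}$$

**Remark 2.2.** Given an explicit problem, the vector $\tilde y=\big(y/32,\ \tfrac12\mathbf 1+(Dy+d)/32\big)$ solves a system satisfying (H1). By (2.3), $|\tilde y|=\frac12+f(y)/32$ along all trajectories. So the lower bounds in terms of $\varepsilon$ below also hold, up to constants, for the single cost $f=|\cdot|$, that is, for minimizing the peak of the state.

### 2.2. Measures of Complexity

Suppose that $[0,T]$ is split into finitely many intervals, and that on the $j$-th one all components of $u$ are polynomials of degree at most $d_j$. We call $\sum_j(d_j+1)$ the *length* of this representation of $u$. Let $K(\varepsilon)$ be the least integer such that every problem, in every dimension, has an $\varepsilon$-optimal control of length at most $K(\varepsilon)$.

Consider now algorithms that receive an explicit problem of encoding length $L$ and a tolerance $\varepsilon\in\{2^{-1},2^{-2},\dots\}$. They must return, with probability at least $2/3$, a number within $\varepsilon$ of $V$. Such an algorithm *has exponent $\gamma\ge0$* if its expected running time is $O(L^a\varepsilon^{-\gamma})$ for some constant $a$.

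The following hypothesis is used only in Theorem 5.3.

**(CS)** For every $\delta>0$ there is $c$ such that no bounded-error algorithm decides the satisfiability of Boolean circuits with $n$ inputs and at most $n^c$ gates in expected time $O(2^{(1-\delta)n})$.

Our upper bound counts arithmetic operations on a real-number random-access machine without a rounding instruction. The lower bound holds both in this model and in the bit model, with (CS) read in the same model as the algorithm.

**Remark 2.3.** The Exponential Time Hypothesis and its strong form were refuted in 2026 (see [21]). The new algorithms take time $2^{O(M/\sqrt{\log M})}$ on 3-CNF formulas with $M$ clauses. This does not improve on $2^n$ for circuits with, say, $n^2$ gates. To our knowledge, (CS) remains open.

## 3. The Discrete-Time Approximated Problem

### 3.1. Description of the Discrete-Time Problem

Let $h=T/N$ and $t_k=kh$. We use the staggered nodes

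$$\tau_0=0,\qquad\tau_k=(k-\tfrac12)h\quad(1\le k\le N),\qquad\tau_{N+1}=T,$$

and put $h_k=\tau_{k+1}-\tau_k$. The set $\mathcal U^h$ consists of the controls that take a constant value $u^k\in U$ on each interval $[\tau_k,\tau_{k+1})$, $0\le k\le N$. For $u\in\mathcal U^h$, define $y^0=x$ and

$$y^{k+1}=y^k+h_k\Big(I+\frac{h_k}2A\Big)(Ay^k+Bu^k+C),\qquad k=0,\dots,N. \tag{3.1}$$

The discrete cost and value are

$$J^h(u):=\max_{0\le k\le N+1}f(y^k),\qquad V^h:=\min_{u\in\mathcal U^h}J^h(u).$$

### 3.2. Error Estimates

Let $\Lambda_k(t)=\max\{0,1-|t-t_k|/h\}$, so that $\int_0^T\Lambda_k=h_k$. For an integrable function $g$, let $Qg$ be equal to $h_k^{-1}\int_0^T\Lambda_kg$ on $[\tau_k,\tau_{k+1})$. Since $U$ is compact and convex, $Q$ maps $\mathcal U$ into $\mathcal U^h$.

**Proposition 3.1.** *For every $u\in\mathcal U$ we have $J(Qu)\le J(u)+30h^2$.*

*Proof.* We define a probability measure $\nu_t$ for each $t\in[0,T]$. For $t=0$ and $t=T$ it is the Dirac mass at $t$. For $t=\tau_k$, $1\le k\le N$, it is uniform on $[t_{k-1},t_k]$. Between consecutive nodes it is affine in $t$. Then $\nu_t$ has mean $t$ and variance at most $h^2/12+h^2/4=h^2/3$.

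Put $R\varphi(t)=\int\varphi\,d\nu_t$. For absolutely continuous $\varphi$, integration by parts gives $\int_0^T\Lambda_k\dot\varphi=R\varphi(\tau_{k+1})-R\varphi(\tau_k)$. Therefore

$$R\varphi(t)=\varphi(0)+\int_0^tQ\dot\varphi. \tag{3.2}$$

Let $y=y_u$ and $Y=Ry$. By Jensen's inequality, $f(Y(t))\le J(u)$ for all $t$. It is thus enough to show that $|y_{Qu}-Y|\le30h^2$.

Apply (3.2) to $\Phi(t)=\int_0^ty$, whose derivative is 9-Lipschitz. Taylor's formula and the variance bound give

$$\Big|\int_0^t(Qy-y)\Big|=|R\Phi(t)-\Phi(t)|\le\tfrac32h^2. \tag{3.3}$$

Next write $Y_k=Y(\tau_k)$. The function $Y$ is affine between nodes, and $hY_j=\int_{t_{j-1}}^{t_j}y$ for $1\le j\le N$. Hence, for $1\le k\le N$,

$$\int_0^{\tau_k}(Y-y)=\int_{t_{k-1}}^{\tau_k}(Y_k-y)+\frac h4(Y_0-Y_1).$$

Both differences on the right have norm at most $9h/2$, so this integral has norm at most $27h^2/8$. Moreover, $|Y-y|\le9h/\sqrt3\le6h$ everywhere. Together with (3.3), this yields

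$$\Big|\int_0^t(Y-Qy)\Big|\le\Big(\frac{27}8+6+\frac32\Big)h^2\le11h^2,\qquad t\in[0,T].$$

By (3.2), $\dot Y=A\,Qy+B\,Qu+C$ and $Y(0)=x$. Thus

$$y_{Qu}(t)-Y(t)=A\int_0^t(y_{Qu}-Y)+A\int_0^t(Y-Qy),$$

and Gronwall's lemma gives $|y_{Qu}-Y|\le11e\,h^2\le30h^2$. □

**Theorem 3.1.** *Under (H1)–(H2), $|V^h-V|\le36h^2$, and every $u\in\mathcal U^h$ satisfies*

$$J(u)-V\le J^h(u)-V^h+42h^2.$$

*Proof.* Let $u\in\mathcal U^h$. Between nodes, the second and third derivatives of $y_u$ are $A\dot y_u$ and $A^2\dot y_u$, and both have norm less than 9. So a step of (3.1) has local error at most $\frac32h_k^3$, and it amplifies earlier errors by at most $e^{h_k}$. It follows that

$$|y^k-y_u(\tau_k)|\le\tfrac32e\,h^2. \tag{3.4}$$

Between nodes, $y_u$ is within $9h^2/8$ of its chord. By (H2) we get $|J(u)-J^h(u)|\le6h^2$. Both claims now follow from $V\le\min_{\mathcal U^h}J\le V+30h^2$. □

## 4. Approximation Scheme

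For an explicit problem, consider the linear program

$$\begin{aligned}\min\ \ &\xi^0\\ \text{s.t.}\ \ &y^0=x,\quad(3.1),\quad\xi^{k+1}=\xi^k\quad(0\le k\le N),\\ &Dy^k+d+\sigma^k=\xi^k\mathbf 1\quad(0\le k\le N+1),\\ &|u^k|\le1,\quad|y^k|\le13,\quad|\xi^k|\le15,\quad\sigma^k\in[0,30]^p.\end{aligned} \tag{4.1}$$

By (2.3) and (3.4), every discrete trajectory satisfies $|y^k|<12$ and $|Dy^k+d|<13$. So the value of (4.1) is $V^h$.

We use the following result [11, Theorem 1.1]. Consider a program $\min\{c^\top X:EX=g,\ X^-\le X\le X^+\}$ with $\nu$ variables, where $E$ has full row rank. Join two rows of $E$ when they have nonzero entries in a common column, and suppose that a tree decomposition of width $\kappa$ of this graph is given. Suppose also that some feasible point is at distance at least 1 from all the bounds, and let $W=\|X^+-X^-\|_2$. Then, for $0<\delta\le1/2$, a feasible point with objective within $\delta\|c\|_2W$ of the optimum can be found in expected time $\tilde O(\nu\kappa^2\log(W/\delta))$. Here $\tilde O$ hides logarithmic factors.

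**Algorithm 4.1.**

**Step 1:** *Given $\varepsilon\in(0,1)$, set $N=\lceil10\,\varepsilon^{-1/2}\rceil$ and form (4.1).*

**Step 2:** *By the method of [11], find a feasible point with $\xi^0\le V^h+\varepsilon/2$.*

**Step 3:** *Return $\xi^0$ and $u=(u^0,\dots,u^N)$.*

**Theorem 4.1.** *For an explicit problem, Algorithm 4.1 returns a number within $\varepsilon$ of $V$ and an $\varepsilon$-optimal control. Its expected number of arithmetic operations is $\tilde O\big((r+m+p)^3\varepsilon^{-1/2}\big)$.*

*Proof.* We have $V^h\le J^h(u)\le\xi^0\le V^h+\varepsilon/2$ and $42h^2\le\varepsilon/2$. The first claim follows from Theorem 3.1.

Call *stage $k$* the equations that determine $y^k$, $\xi^k$ (if $k\ge1$) and $\sigma^k$, in this order. Each scalar equation contains an unknown absent from all earlier ones, so the matrix has full row rank. Each unknown occurs in at most two consecutive stages. The unions of two consecutive stages therefore form a tree decomposition of width less than $2(r+p+1)$.

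The choice $u^k=0$, $\xi^k=14$ gives a feasible point at distance at least 1 from all the bounds. Finally, $\nu\le(N+2)(r+m+p+1)$, $\|c\|_2=1$ and $W\le30\sqrt\nu$. The quoted result applies with $\delta=\varepsilon/(60\sqrt\nu)$. □

## 5. Lower Bounds

All our examples have the state $(y_1,y_2,z)\in\mathbb R^{2+m}$ and the dynamics

$$\dot y_1=1,\quad\dot y_2=y_1,\quad\dot z=u\in[-1,1]^m,\qquad y_1(0)=y_2(0)=0, \tag{5.1}$$

with a prescribed rational $z(0)\in[0,1]^m$. Thus $y_1=t$, $y_2=t^2/2$, and $z$ is an arbitrary 1-Lipschitz function with the given initial value.

A system of inequalities holds *with tolerance $\eta$* if none of them, as written, is violated by more than $\eta$. Let $\mathcal S$ be a finite system of rational affine inequalities $g_i(y_1,y_2,z)\le0$. Suppose that the linear part of each $g_i$ has $\ell^1$ norm at most 4, and that its constant term lies in $[-4,4]$. Then $f=\frac14\max_ig_i$ defines an explicit problem, which we call *associated with* $\mathcal S$. For $\eta\ge0$,

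$$J(u)\le\eta/4\iff\mathcal S\text{ holds with tolerance }\eta\text{ at all }t\in[0,T]. \tag{5.2}$$

### 5.1. Forced Oscillations

For $\theta\in[0,1]$ and $i\ge0$, let $\omega_i(\theta)=\operatorname{dist}(\theta,2^{1-i}\mathbb Z)$. These functions are 1-Lipschitz, $\omega_0(\theta)=\theta$, and

$$\omega_i=\phi_i\circ\omega_{i-1},\qquad\phi_i(a):=\min\{a,2^{1-i}-a\}=2^{-i}-|a-2^{-i}|.$$

Fix $M\ge1$ and $\eta=4^{-M-1}$. With $w_0:=\theta$, consider the following inequalities for $w\in\mathbb R^M$:

$$0\le w_i,\qquad w_i\le w_{i-1},\qquad w_i\le2^{1-i}-w_{i-1}\qquad(1\le i\le M), \tag{5.3}$$

$$\theta(1-\theta)-\eta\le\sum_{i=1}^M2^{-i}w_i. \tag{5.4}$$

**Lemma 5.1.** *The vector $\omega(\theta)=(\omega_i(\theta))_{i=1}^M$ satisfies (5.3)–(5.4). If $w$ satisfies them with tolerance $\eta$, then $|w-\omega(\theta)|\le3\cdot2^{-M}$.*

*Proof.* First let $v$ satisfy (5.3) exactly, with $v_0=\theta$. Put

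$$\alpha_i=2^{-i}-v_i\quad(i\ge0),\qquad\rho_i=\phi_i(v_{i-1})-v_i\quad(i\ge1).$$

Then $\alpha_i-\rho_i=|v_{i-1}-2^{-i}|$, so $0\le\rho_i\le\alpha_i$. Also,

$$v_{i-1}\alpha_{i-1}=4^{-i}-(\alpha_i-\rho_i)^2,\qquad v_i\alpha_i+2^{-i}v_i=4^{-i}-\alpha_i^2.$$

Subtracting and summing over $i$, we obtain

$$\theta(1-\theta)-\sum_{i=1}^M2^{-i}v_i=v_M\alpha_M+\sum_{i=1}^M\rho_i(2\alpha_i-\rho_i). \tag{5.5}$$

Here $0\le v_M\alpha_M\le\eta$. For $v=\omega(\theta)$ all $\rho_i$ vanish, which proves the first claim.

Now let $w$ satisfy the system with tolerance $\eta$. Set $v_i=\max\{0,w_i-i\eta\}$, so that $|v_i-w_i|\le i\eta$. If $v_{i-1}\in[0,2^{1-i}]$, then $\phi_i(v_{i-1})\ge0$ and

$$w_i\le\phi_i(w_{i-1})+\eta\le\phi_i(v_{i-1})+i\eta.$$

Hence $0\le v_i\le\phi_i(v_{i-1})\le2^{-i}$, and by induction $v$ satisfies (5.3) exactly. Since $\sum_ii2^{-i}\le2$, the left side of (5.5) is at most $4\eta$. Therefore

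$$\sum_{i=1}^M\alpha_i\rho_i\le4\eta. \tag{5.6}$$

Suppose that $\alpha_j<\sqrt\eta$ for some $j\ge1$. For $j<l\le M$ we have $v_l\le v_{j+1}\le\alpha_j$, and so $\alpha_l>2^{-M}-\sqrt\eta=\sqrt\eta$. Thus there is at most one such $j$, and it satisfies $\rho_j<\sqrt\eta$. By (5.6), the other $\rho_i$ add up to at most $4\sqrt\eta$.

The maps $\phi_i$ are 1-Lipschitz, so $|v_i-\omega_i(\theta)|\le\sum_{j\le i}\rho_j\le5\sqrt\eta$. As $M\eta\le\sqrt\eta$, we conclude that $|w-\omega(\theta)|\le6\sqrt\eta=3\cdot2^{-M}$. □

**Theorem 5.1.** *For every $r\ge6$ there is an explicit problem with $r$ states with the following property. Every $4^{-r}$-optimal control has a component whose integrals over $2^{r-5}$ consecutive intervals strictly alternate in sign. If the control is piecewise polynomial, its length is at least $2^{r-5}$. Moreover,*

$$\frac1{64}\,\varepsilon^{-1/2}\le K(\varepsilon)\le6\,\varepsilon^{-1/2}+2,\qquad0<\varepsilon\le4^{-6}. \tag{5.7}$$

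*Proof.* Take $M=r-2$, $T=1$, $z=w$ and $w(0)=0$. In (5.3)–(5.4) replace $\theta$ by $y_1$ and $\theta(1-\theta)$ by $y_1-2y_2$, and consider the associated problem.

The trajectory $w(t)=\omega(t)$ shows that $V\le0$. Since $4^{-r}=\eta/4$, (5.2) and Lemma 5.1 show that every $4^{-r}$-optimal trajectory satisfies $|w(t)-\omega(t)|\le3\cdot2^{-M}$.

Let $i=M-3=r-5$. Over the $2^i$ consecutive intervals of length $2^{-i}$, the increments of $\omega_i$ are alternately $8\cdot2^{-M}$ and $-8\cdot2^{-M}$. The increments of $w_i$, which are the integrals of $u_i$, therefore have the same signs.

If $u$ is piecewise polynomial, we can choose $2^i$ points, none of them a knot, at which $u_i$ strictly alternates in sign. A piece of degree $d_j$ contains at most $d_j+1$ of them. So the length is at least $2^i$.

The lower bound in (5.7) follows by choosing $r$ with $4^{-r-1}<\varepsilon\le4^{-r}$. The upper bound follows from Proposition 3.1 with $N=\lceil6\varepsilon^{-1/2}\rceil$. □

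**Remark 5.1.** Suppose that, for all $K$, every explicit problem with $r$ states has a control of length at most $K$ with error at most $c_rK^{-\alpha}$. Taking $K=2^{r-6}$ gives $c_r>2^{(\alpha-2)r-6\alpha}$. For any order $\alpha>2$, the constant thus grows exponentially with the dimension.

### 5.2. A Stable Linear Encoding of Circuits

Theorem 5.1 does not restrict algorithms that find the value without writing down a control. For these we need linear inequalities that evaluate a circuit even when its inputs are inexact.

Let $\Gamma$ be a circuit with nodes $1,\dots,s$, where $s>n\ge1$. Nodes $1,\dots,n$ are the inputs, each node $j>n$ is the NAND of two nodes $j',j''<j$, and node $s$ is the output. Any circuit with binary gates can be put in this form with a linear increase in size.

Let $\ell=\lceil\log_2s\rceil$. Choose a prime $q\in[4\ell s,8\ell s]$, and let $\mathbb F$ be the field with $q$ elements. Assign distinct points $c_1,\dots,c_s\in\{0,1\}^\ell\subset\mathbb F^\ell$ to the nodes. Let $\chi_j$ be the multilinear polynomial over $\mathbb F$ that equals 1 at $c_j$ and 0 on the rest of $\{0,1\}^\ell$. For $j>n$ and $a\in\mathbb F^\ell$, let $\psi_{j,a}:\mathbb F\to\mathbb F^\ell$ be the curve of degree at most two with

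$$\psi_{j,a}(0)=a,\qquad\psi_{j,a}(1)=c_{j'},\qquad\psi_{j,a}(2)=c_{j''}.$$

The real unknowns are $\beta\in\mathbb R^n$ and $\zeta_{j,a,v}$, for $1\le j\le s$, $a\in\mathbb F^\ell$ and $v\in\mathbb F$. We also use the constants $\zeta_{0,a,0}=1$ and $\zeta_{0,a,v}=0$ for $v\ne0$. Indices are computed in $\mathbb F$, and the inequalities are over $\mathbb R$.

For $1\le j\le n$ and all $a,v$, we require

$$\zeta_{j,a,v}\ge\zeta_{j-1,a,v}-\beta_j,\qquad\zeta_{j,a,v+\chi_j(a)}\ge\zeta_{j-1,a,v}-(1-\beta_j). \tag{5.8}$$

For $j>n$, all $a$, and every univariate polynomial $P$ over $\mathbb F$ of degree at most $2\ell$, we require

$$\zeta_{j,a,v}\ge\frac1q\sum_{\lambda\in\mathbb F}\zeta_{j-1,\psi_{j,a}(\lambda),P(\lambda)},\quad\text{where }v=P(0)+\big(1-P(1)P(2)\big)\chi_j(a). \tag{5.9}$$

The last inequality is

$$\zeta_{s,c_s,1}\le\tfrac12. \tag{5.10}$$

The system has $O(sq^{3\ell+1})=2^{O(\log^2s)}$ inequalities and unknowns. It can be written down in time $2^{O(\log^2s)}$.

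**Lemma 5.2.** *Let $b\in\{0,1\}^n$.*

*(i) There is a vector $\zeta(b)$ with entries in $[0,1]$, computable in time $2^{O(\log^2s)}$, such that $(b,\zeta(b))$ satisfies (5.8)–(5.9). If $\Gamma(b)=0$, it also satisfies (5.10).*

*(ii) If $\Gamma(b)=1$, $|\beta-b|\le\delta$, and $(\beta,\zeta)$ satisfies (5.8)–(5.10) with tolerance $\delta$, then $\delta\ge1/(5s)$.*

*Proof.* Extend $b$ by letting $b_j\in\{0,1\}$ be the value of node $j$. Set $F_j=\sum_{i\le j}b_i\chi_i$, with $F_0=0$. Then $F_j=F_{j-1}+b_j\chi_j$, and $F_j(c_i)=b_i$ for $i\le j$.

For $j>n$, the polynomial $P^*=F_{j-1}\circ\psi_{j,a}$ has degree at most $2\ell$. Since $b_j=1-b_{j'}b_{j''}$,

$$P^*(0)+\big(1-P^*(1)P^*(2)\big)\chi_j(a)=F_j(a). \tag{5.11}$$

Call the index $(j,a,v)$ *true* if $v=F_j(a)$, and *false* otherwise.

(i) Let $\zeta_{j,a,v}(b)$ be 1 at true indices and $2\ell j/q\le1/2$ at false ones. This agrees with the constants for $j=0$. The right sides of (5.8)–(5.9) are at most 1, so only inequalities with a false index on the left need to be checked.

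Consider (5.8) with $b_j=0$. In the first inequality the index on the right is also false, and in the second the right side is nonpositive. So both hold. For $b_j=1$ the two roles are exchanged.

In (5.9), a false index on the left forces $P\ne P^*$, by (5.11). The two polynomials agree at no more than $2\ell$ points, so at most $2\ell$ terms of the sum have a true index. The right side is therefore at most $2\ell/q+2\ell(j-1)/q$, as required.

Finally, if $\Gamma(b)=0$, then $(s,c_s,1)$ is false and (5.10) holds.

(ii) Let $\mu_j=\min_a\zeta_{j,a,F_j(a)}$, so that $\mu_0=1$. For $j\le n$, use (5.8) with $v=F_{j-1}(a)$, taking the first inequality if $b_j=0$ and the second if $b_j=1$. This gives $\mu_j\ge\mu_{j-1}-2\delta$. For $j>n$, inequality (5.9) with $P=P^*$ gives $\mu_j\ge\mu_{j-1}-\delta$.

The index $(s,c_s,1)$ is true, so

$$1-2s\delta\le\zeta_{s,c_s,1}\le\tfrac12+\delta.$$

Hence $\delta\ge1/(4s+2)\ge1/(5s)$. □

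### 5.3. Optimality of the Exponent

**Theorem 5.2.** *From a circuit $\Gamma$ as above one can construct, in deterministic time $2^{O(\log^2s)}$, an explicit problem with dynamics (5.1) such that*

$$V\le0\ \text{ if }\Gamma\text{ is unsatisfiable},\qquad V\ge4^{-n-\ell-6}\ \text{ if }\Gamma\text{ is satisfiable}.$$

*Proof.* Set

$$\Delta=2^{-n},\qquad T=1-\Delta,\qquad M=n+\ell+4,\qquad\eta=4^{-M-1}.$$

The controlled state is $z=(w,w',\Delta\zeta)$, with $w,w'\in\mathbb R^M$. Its initial value is $(\omega(0),\omega(\Delta),\Delta\zeta(\mathbf 0))$, where $\zeta(\mathbf 0)$ is given by Lemma 5.2(i) for the zero input. The system $\mathcal S$ has three parts:

(a) the inequalities (5.3)–(5.4) for $w$, with $\theta=t$;

(b) the same inequalities for $w'$, with $\theta=t+\Delta$;

(c) the inequalities (5.8)–(5.10) multiplied by $\Delta$, with

$$\beta_i:=\frac12+\frac{w_i-w_i'}{2\Delta},\qquad1\le i\le n. \tag{5.12}$$

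In (a) and (b) we write $t=y_1$ and $t^2=2y_2$. All inequalities are then affine in the state. Their linear parts have $\ell^1$ norm at most 4, and their constants lie in $[-4,4]$. The associated problem is therefore explicit, and it can be constructed in the stated time.

For $0\le k<2^n$, define $b^k\in\{0,1\}^n$ by $k\Delta=\sum_{i=1}^nb_i^k2^{-i}$. For $1\le i\le n$, the function $\omega_i$ is affine on $[k\Delta,(k+1)\Delta]$ with slope $1-2b_i^k$. Hence

$$\frac12+\frac{\omega_i(k\Delta)-\omega_i(k\Delta+\Delta)}{2\Delta}=b_i^k. \tag{5.13}$$

Suppose that $\Gamma$ is unsatisfiable. Take $w(t)=\omega(t)$ and $w'(t)=\omega(t+\Delta)$. Let $\zeta$ interpolate linearly the values $\zeta(b^k)$ at the times $k\Delta$. These values have entries in $[0,1]$, so $z$ is 1-Lipschitz.

Parts (a) and (b) hold by Lemma 5.1. Part (c) holds at the times $k\Delta$, by (5.13) and Lemma 5.2(i). Between these times both $\beta$ and $\zeta$ are affine in $t$, so (c) holds throughout. Thus $V\le0$.

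Suppose now that $\Gamma(b^k)=1$ for some $k$, and that some control has $J(u)\le\eta/4$. By (5.2), $\mathcal S$ holds with tolerance $\eta$ at $t=k\Delta$. Lemma 5.1, (5.12) and (5.13) give

$$|\beta-b^k|\le\delta:=3\cdot2^{n-M}\le\frac3{16s}<\frac1{5s}.$$

Moreover, (5.8)–(5.10) hold with tolerance $\eta/\Delta\le\delta$. This contradicts Lemma 5.2(ii). Hence $V\ge\eta/4=4^{-n-\ell-6}$. □

**Theorem 5.3.** *If some algorithm for explicit problems has exponent $\gamma$, then satisfiability of circuits with $n$ inputs and $s$ nodes can be decided, with bounded error and in the same machine model, in expected time*

$$2^{2\gamma n+O(\log^2s)}.$$

*Consequently, under (CS) no algorithm has exponent $\gamma<1/2$. Under (CS) in the arithmetic model, the infimum of the attainable exponents is exactly $1/2$.*

*Proof.* Construct the problem of Theorem 5.2 and run the algorithm with $\varepsilon=4^{-n-\ell-7}$. A correct output is at most $\varepsilon$ if $\Gamma$ is unsatisfiable, and at least $3\varepsilon$ otherwise. Since $L=2^{O(\log^2s)}$ and $\varepsilon^{-\gamma}=2^{2\gamma n+O(\log s)}$, the running time is as stated.

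If $\gamma<1/2$, then for every fixed $c$ and $s=O(n^c)$ this time is $O(2^{(1/2+\gamma)n})$. This contradicts (CS) with $\delta=1/2-\gamma$. On the other hand, by Theorem 4.1 every exponent larger than $1/2$ is attained in the arithmetic model. □

**Remark 5.2 (Need for a hypothesis).** A nondeterministic machine can guess the values $u^k$ one at a time and run (3.1) with $O(\log(1/\varepsilon))$ digits per coordinate. By Savitch's theorem [22], $V$ can thus be approximated in space polynomial in $L$ and $\log(1/\varepsilon)$. An unconditional proof of the lower bound in the bit model would therefore separate P from PSPACE.

**Remark 5.3 (Terminal cost).** The barrier comes from the maximum over time. If $J$ is replaced by $f(y_u(T))$, the value of an explicit problem is the maximum, over $\lambda$ in the unit simplex, of the concave function

$$\lambda^\top(Dy_0(T)+d)-\int_0^T\big\|B^\top e^{A^\top t}D^\top\lambda\big\|_1\,dt,$$

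where $y_0$ is the response to $u=0$. This function can be evaluated by truncating the exponential series and isolating real roots. The ellipsoid method [23] then finds the value in time polynomial in $L$ and $\log(1/\varepsilon)$.

**Remark 5.4 (Differentiable costs).** In [6] the cost is continuously differentiable. The function $f_\mu(y)=\mu\log\sum_i\exp((Dy+d)_i/\mu)$ is analytic, satisfies (H2), and differs from $f$ by at most $\mu\log p$. If $\mu\log p$ is a small fraction of $\varepsilon$, both lower bounds carry over to these costs, up to constants. Their curvature grows as $\varepsilon\to0$, as does the dimension of our examples. We do not determine the best exponent in fixed dimension, or for costs with uniformly bounded second derivatives.
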